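# Risk Control of Best Portfolio Identification in Multi-Armed Bandits at the Cost of a Single Best Arm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk-averse best arm identification returns one arm, although a convex risk measure is usually minimized by a diversified portfolio. We study the identification of the best portfolio of $K$ arbitrarily dependent arms when each pull reveals only the loss of the portfolio pulled. For mean-variance, and for every law-invariant coherent risk measure, we determine the minimax excess risk up to logarithmic factors. Up to these factors, it is no larger than the minimax excess risk of selecting a single arm. For conditional value-at-risk at level $\alpha$, accuracy $\varepsilon$ takes $\tilde\Theta(K/(\alpha\varepsilon^2))$ pulls, whereas earlier guarantees were at least quadratic in $K$. The algorithm also adapts to the instance: it replaces $K/\varepsilon^2$ by $\sum_i(\Delta_i+\varepsilon)^{-2}$, where $\Delta_i$ is the excess marginal risk of arm $i$ at the optimum. The main tool is a one-pull estimator of marginal risk whose magnitude grows only polylogarithmically as its bias vanishes, with no smoothness assumption on the distribution.**

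***Keywords*—Multi-armed bandits; Risk control; Portfolio selection; Coherent risk measures; Pure exploration**

## I. Introduction

In Multi-Armed Bandits (MAB), a learner repeatedly takes an action and sees only the outcome of that action. In best arm identification, it spends a budget of $T$ pulls and then recommends one of $K$ arms. Up to logarithms, Successive Rejects needs a budget equal to the sum of the inverse squared gaps [2].

Yu, King and Lyu [1] added risk control to this problem. They ranked Gaussian arms by mean-variance and used the result to put all capital into one asset. However, mean-variance was introduced to explain why one should diversify [3]. With $K$ independent, identically distributed arms, equal weights give a variance $K$ times smaller than that of the best arm. Risk control therefore calls for the best *portfolio*.

This looks much more expensive when only aggregate outcomes are seen. Mean-variance depends on about $K^2/2$ covariances, and Conditional Value-at-Risk (CVaR) depends on the whole joint distribution.

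In this paper, we show that diversification costs only logarithmic factors. With high probability, our algorithm `RCBPI` returns a portfolio $\hat w$ whose excess risk is at most

$$\frac{\operatorname{polylog}T}{\sqrt T}\Big(\sum_i\hat w_i^{2/3}\Big)^{3/2}$$

for $T\ge K$, up to constants of the risk measure. The last factor is at most $\sqrt K$, and it equals $\sqrt s$ for equal weights on $s$ arms. This inequality yields both the minimax rate and a gap-dependent budget, and we prove lower bounds for both.

There are three challenges. First, the usual one-point gradient estimator has magnitude inversely proportional to its bias for a nonsmooth objective. We make the dependence polylogarithmic (Theorem 1). Second, the gradient of a risk measure depends on the loss distribution of the current portfolio, which changes every round. We replace that distribution by a calibrated forecast (Theorem 2). Third, an arm that looks useless now may become a good hedge later, so rejecting it is unsafe. We instead sample arms at increasing, data-driven rates (Theorem 3).

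## II. Related Work and Preliminary

### A. Related Work

Risk-averse identification of one arm is studied in [1], [4]–[6]. The closest work on portfolios is by Du et al. [7], whose full-bandit feedback we adopt. They study mean-variance regret and explore with $K(K+1)/2$ design portfolios.

Cardoso and Xu [8] treat CVaR for general convex losses. Averaging their decisions gives excess risk $O(K/(\alpha T^{1/4}))$ or $\tilde O(K^{16}/(\alpha^2\sqrt T))$. For expected convex losses, bandit convex optimization gives budgets of order $K^3/\varepsilon^2$ [9], and the exponent was recently lowered to about $2.71$ [10]. General convex bandits are strictly harder than linear ones [11]. We avoid this cost by using the observed loss itself, rather than treating it only as a noisy value of the objective.

For the squared loss, a budget nearly linear in the dimension is known when a few coordinates of each sample can be read [12]. That method uses the quadratic form, and coordinate access has limited precision for the absolute and hinge losses [13].

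Several earlier ideas enter the proofs:

- Our estimator is a one-point estimator [14] with a high-order kernel [15] and a random scale [16]. To our knowledge, combining these through Frullani's integral is new.
- The forecaster follows randomized defensive forecasting [17], computed by exponential weights [18].
- The portfolio update is Prod [19] with several learning rates [20].
- The exponent $2/3$, and converting a bound involving the weights into a gap bound, come from decoupled exploration [21].
- The gap-dependent lower bound uses the flipped instances of [22].

### B. Notations

Let $\mathcal W$ be the probability simplex in $\mathbb R^K$, with vertices $e_i$, and let $\|w\|_{2/3}=(\sum_iw_i^{2/3})^{3/2}$. On $\mathcal W$, this lies in $[1,\sqrt K]$. For a law $P$ on $[0,1]$, let $Q_P(u)=\min\{x\in[0,1]:P([0,x])\ge u\}$. We use a random variable and its law interchangeably, and write $x^\pm=\max(\pm x,0)$.

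Throughout, $K\ge2$, $T\ge3$ and $\delta\in(0,1)$. Put $\ell=\log T$ and $\iota=\log(T/\delta)$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve only absolute constants.

### C. Definitions

**Definition 1.** *Let $0<L\le M$. A real-valued function $\rho$ of laws on $[0,1]$ is $(L,M)$-regular if*

$$\rho(P)=\sup_{\sigma\in\mathcal S}\Big\{\int_0^1\sigma(u)Q_P(u)\,du-\beta(\sigma)\Big\},\tag{1}$$

*where $\beta$ is real-valued and each $\sigma\in\mathcal S$ is a nondecreasing function from $[0,1]$ to $[-M,M]$ with $\int\sigma^2\le L^2$.*

This is the usual dual form of a law-invariant convex risk measure. It implies $|\rho(Y)-\rho(Y')|\le M\|Y-Y'\|_\infty$. Three examples follow.

- **Mean-variance**, $\operatorname{Var}Y+\kappa\mathbf EY$ with $\kappa\ge0$, has $L=\sqrt{1+\kappa^2}$ and $M=2+\kappa$. Take $\sigma=\kappa+2s$ and $\beta=\int s^2$, where $s$ ranges over centered quantile functions. Up to an additive constant, this is the criterion of [1] for the payoff $1-Y$.
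- **CVaR** at level $\alpha$ has the single function $\sigma=\alpha^{-1}\mathbf 1\{u>1-\alpha\}$ and $\beta=0$. Thus $L=\alpha^{-1/2}$ and $M=\alpha^{-1}$.
- **Expected loss**, $\mathbf E\phi(Y)$ with $\phi$ convex and $L$-Lipschitz, has $M=L$. Take $\beta(\sigma)=\int\phi^*(\sigma)$, where $\phi^*$ is the convex conjugate.

## III. Assumptions, Problem and Challenges

### A. Assumptions

1) The loss vector $X\in[0,1]^K$ has an arbitrary unknown joint law.
2) Pulling $w\in\mathcal W$ reveals only $\langle w,X\rangle$, for a fresh independent copy of $X$.
3) The risk measure $\rho$ is known. Unless stated otherwise, it is $(L,M)$-regular.

### B. Problem Definition

Let $F(w)=\rho(\langle w,X\rangle)$, let $w^*$ minimize $F$ on $\mathcal W$, and put $\operatorname{Reg}(w)=F(w)-F(w^*)$. After at most $T$ pulls, the learner returns $\hat w$. Its probability of error at accuracy $\varepsilon>0$ is $\mathbb P[\operatorname{Reg}(\hat w)>\varepsilon]$. Pulling single arms cannot solve this problem, because it reveals nothing about dependence.

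Call $\Delta\in[0,\infty)^K$ a *gap vector* if $\operatorname{Reg}(w)\ge\langle\Delta,w\rangle$ on $\mathcal W$, and define its hardness by

$$\mathbf H(\varepsilon)=\sum_{i=1}^K(\Delta_i+\varepsilon)^{-2}.$$

The zero vector always qualifies. If $F$ is differentiable at $w^*$, convexity shows that $\Delta_i=\partial_iF(w^*)-\min_j\partial_jF(w^*)$ qualifies. If $F$ is linear, these are the usual gaps.

## IV. Algorithm

Let $\tau=T/(16\ell)$. We assume that $T$ exceeds a large absolute constant and, in Algorithm 1, that $\tau\ge\iota\sqrt K$. Otherwise any portfolio may be returned.

### A. The Probe

Let $n=\lceil8\ell\rceil$ and $\Gamma=6n^2(n+1)\log3=O(\ell^3)$. Take the nodes $v_k=(1-\cos(\pi k/n))/6\in[0,1/3]$ for $0\le k\le n$. Let $\gamma_k$ be the derivative at $0$ of the $k$-th Lagrange basis polynomial. Then

$$\sum_k\gamma_kv_k^j=\mathbf 1\{j=1\}\quad(0\le j\le n),\qquad\sum_k|\gamma_k|=6n^2.\tag{2}$$

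For the second identity, note that $\gamma_k$ has sign $(-1)^{k+1}$. The degree-$n$ Chebyshev polynomial evaluated at $1-6v$ equals $(-1)^k$ at $v_k$ and has derivative $-6n^2$ at $0$.

Let $\zeta$ be nondecreasing on $[0,1]$. Extend it by $\zeta(0)$ on $[-1,0]$, by $\zeta(1)$ on $[1,2]$, and by zero elsewhere. The procedure $\mathrm{Probe}(w,i,\zeta)$ has three steps.

1) Draw $k$ with probability $|\gamma_k|/(6n^2)$. Independently, draw $r\in[3^{-n},3]$ with density proportional to $1/r$.
2) Pull $(1-rv_k)w+rv_ke_i\in\mathcal W$ and observe $z$.
3) Return $G=\Gamma\operatorname{sign}(\gamma_k)\,[\zeta^+(z-r)+\zeta^-(z+r)]$.

### B. The Forecaster

A *forecast* is a law $P$ with full support on $\mathcal X=\{0,T^{-2},2T^{-2},\dots,1\}$. Let $\sigma_P$ attain (1) within $M/T$. For $x\in\mathcal X$, let $\zeta_P(x)$ be the average of $\sigma_P$ over $\{u:Q_P(u)=x\}$, and interpolate linearly between grid points. Then $\zeta_P$ is nondecreasing, bounded by $M$ and $2MT^2$-Lipschitz, and $\mathbf E_P\zeta_P^2\le L^2$.

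Put $\pi_\theta(x)=\theta x^++(1-\theta)x^-$. We use the following tests $f(P,x)$, for all $\theta\in\mathcal X$. Each has variance at most $V_f$ under $P$ and oscillation at most $D_f$ in $x$.

| Test $f(P,x)$ | $V_f$ | $D_f$ |
|---|---|---|
| $\zeta_P(x)$, $\;x\zeta_P(x)$, $\;(\zeta_P(x)-\sigma_P(\theta))^+$ | $L^2$ | $2M$ |
| $x$ | $1$ | $1$ |
| $\pi_\theta(x-Q_P(\theta))$ | $\theta(1-\theta)$ | $1$ |

For the last row, the second moment is at most $\theta^2(1-\theta)+(1-\theta)^2\theta$. Write $\tilde f=f-\mathbf E_Pf$.

Let $A_t=(1+1/\tau)^t$ and $a_t=A_t-A_{t-1}=A_{t-1}/\tau$. Let $\mathcal C\subset[0,1]^T$ consist of the all-ones sequence and the sequences $c_t=(a_t/a_m)\mathbf 1\{t\le m\}$ for $m\le T$. For each $j=(f,c,\pm)$ with $c\in\mathcal C$, define

$$\lambda_f=\frac1{4D_f+\sqrt{V_fT/\iota}},\qquad\xi=\pm\lambda_fc_t\tilde f(P,x),\qquad E_{t,j}(P,x)=\frac{\exp(-4\lambda_f^2V_f)}{1-\xi-\xi^2}.$$

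The forecaster keeps numbers $Z_{t,j}$, starting from $Z_{0,j}=1$. In round $t$, it receives a portfolio $w_t$ determined by the past and does the following.

1) Set $\Phi(P,x)=\sum_jZ_{t-1,j}E_{t,j}(P,x)\big/\sum_jZ_{t-1,j}$.
2) For $s=1,\dots,T^3$, compute $P^s(x)\propto\exp\big(T^{-1}\sum_{s'<s}\Phi(P^{s'},x)\big)$. Draw $P_t$ uniformly from this list.
3) Pull $w_t$. Round the observation randomly, without bias, to a neighboring grid point $J_t$.
4) Set $Z_{t,j}=Z_{t-1,j}E_{t,j}(P_t,J_t)$ and return $\zeta_t=\zeta_{P_t}$.

### C. Description of Algorithm

With an absolute constant $C_0$ fixed in the proof of Theorem 3, set

$$\eta=L\sqrt{\frac\iota T}+\frac{M\sqrt K\,\iota}T,\qquad B=C_0\Gamma\ell\eta,\qquad\Lambda=\{2^j/M:j\in\mathbb Z,\ |j|\le20\ell\}.$$

The algorithm keeps accumulated holdings $W_t$. They determine sampling probabilities and exploration bonuses:

$$q_{t,i}=\frac1{2K}+\frac{W_{t,i}^{2/3}}{4T^2},\qquad b_{t,i}=\frac B{\sqrt{q_{t,i}}}.$$

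**Algorithm 1** `RCBPI`

Start with $W_{0,i}=1/K$ and $U_0(i,\lambda)=1$ for all $i$ and $\lambda\in\Lambda$. For $t=1,2,\dots$:

1. Set $R_{t,i}=a_t(\Gamma M/q_{t-1,i}+B\sqrt{2K})$. For each $\lambda\in\Lambda$, write $\lambda_{t,i}=\lambda\mathbf 1\{\lambda R_{t,i}\le1/8\}$.
2. Choose $w_t\in\mathcal W$ with $w_{t,i}\propto\sum_{\lambda}\lambda_{t,i}U_{t-1}(i,\lambda)$. Set $W_t=W_{t-1}+a_tw_t$.
3. Run one round of the forecaster on $w_t$ to obtain $\zeta_t$.
4. Select arm $I_t=i$ with probability $q_{t,i}$, or no arm with the remaining probability. Let $\hat g_{t,I_t}=\mathrm{Probe}(w_t,I_t,\zeta_t)/q_{t,I_t}$. All other coordinates of $\hat g_t$ are zero.
5. Set $x_{t,i}=a_t(b_{t,i}-\langle b_t,w_t\rangle-\hat g_{t,i})$ and $U_t(i,\lambda)=U_{t-1}(i,\lambda)(1+\lambda_{t,i}x_{t,i})$.
6. If $\|W_t\|_{2/3}>T^3$, stop and return $\hat w=W_t/A_t$.

The algorithm needs neither $\varepsilon$ nor the gaps. Given access to $\sigma_P$ and its integrals, it uses $\operatorname{poly}(K,T)$ arithmetic operations.

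## V. Theoretical Analyses

### A. Estimation of Marginal Risk

**Theorem 1.** *Let $\zeta:[0,1]\to[-M,M]$ be nondecreasing and $D$-Lipschitz. Let $X$ be the loss vector behind the pull in $\mathrm{Probe}(w,i,\zeta)$, and let $y=\langle w,X\rangle$. Then*

$$|G|\le\Gamma|\zeta(y)|,\qquad\big|\mathbf E[G\mid X]-\zeta(y)(X_i-y)\big|\le6n^23^{-n}(2D+M).$$

*In particular, for $D=2MT^2$ and $T$ above an absolute constant, the bias is at most $M/T^2$.*

*Proof.* Put $d=X_i-y\in[-1,1]$ and $h=3^{-n}$. The observation is $z=y+rv_kd$, so $z\mp r=y\mp r(1\mp v_kd)$, where $1\mp v_kd\in[2/3,4/3]$. By monotonicity, $\zeta^\pm(z\mp r)\le\zeta^\pm(y)$. This proves the first claim.

Averaging over $k$ and $r$ gives

$$\mathbf E[G\mid X]=\sum_k\gamma_k\big[I_+(1-v_kd)+I_-(1+v_kd)\big],\qquad I_\pm(s)=\int_h^3\zeta^\pm(y\mp rs)\frac{dr}r.$$

Substitute $u=rs$. The integrand vanishes for $u>2$, and $3s\ge2$. Hence, for $s\in[2/3,4/3]$,

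$$I_\pm(s)=I_\pm(1)-\int_h^{hs}\zeta^\pm(y\mp u)\frac{du}u.$$

The last integral differs from $\zeta^\pm(y)\log s$ by at most $D(4h/3)\log(3/2)\le Dh$. The terms $I_\pm(1)$ cancel because $\sum_k\gamma_k=0$. By (2) and the power series of the logarithm,

$$\Big|-\sum_k\gamma_k\log(1\mp v_kd)\mp d\Big|\le6n^2\sum_{j>n}3^{-j}\le6n^2h.$$

The main terms sum to $(\zeta^+(y)-\zeta^-(y))d=\zeta(y)d$. The errors sum to at most $6n^2h(2D+M)$. □

### B. Reduction to Linear Losses

Let $\mathcal F_t$ be the history through round $t$. Let $\mathbf E_t$ denote expectation given $\mathcal F_{t-1}$ and $P_t$. All processes are frozen once the algorithm stops.

**Lemma 1.** *Let $Z_{t,j}=\prod_{s\le t}E_{s,j}$, for $j\le N$, have adapted factors bounded away from $0$ and $\infty$. Suppose that*

$$\mathbf E\Big[\sum_jZ_{t,j}\,\Big|\,\mathcal F_{t-1}\Big]\le(1+1/T)\sum_jZ_{t-1,j}.$$

*Then, with probability at least $1-\delta/2$, for all $j$ and $m\le T$,*

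$$\sum_{t\le m}-\log\mathbf E_t[1/E_{t,j}]\le1+2\log(4N/\delta).$$

*Proof.* By Ville's maximal inequality, all $Z_{m,j}$ are at most $4eN/\delta$, except with probability $\delta/4$. Each process $Z_{m,j}^{-1}\big/\prod_{t\le m}\mathbf E_t[1/E_{t,j}]$ is a nonnegative martingale with mean one. All $N$ of them stay below $4N/\delta$, except with probability $\delta/4$. Multiply the two bounds. □

Let $X$ now be a copy independent of the run. Write $Y_t=\langle w_t,X\rangle$, and let $\mathbf E_X$ integrate over $X$ only. Define

$$g_{t,i}=\mathbf E_X[\zeta_t(Y_t)(X_i-Y_t)],\qquad z_t=\mathbf E_X[\zeta_t(Y_t)^2].$$

Note that $\langle g_t,w_t\rangle=0$.

**Theorem 2.** *Run the forecaster on any predictable portfolios $w_t$, and put $\mathcal E=L\sqrt{T\iota\ell}+M\iota$. With probability at least $1-\delta/2$, for every round $m\le T$ reached and every $c\in\mathcal C$,*

$$\sum_{t\le m}z_t\lesssim L^2T+M^2\iota,\tag{3}$$

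$$S\operatorname{Reg}(\bar w)\le\max_i\sum_{t\le m}c_t(-g_{t,i})+O(\mathcal E),\tag{4}$$

*where $S=\sum_{t\le m}c_t$ and $\bar w=S^{-1}\sum_{t\le m}c_tw_t$.*

*Proof.* All sums over $t$ run to $m$.

*Step 1: the forecasts pass all tests.* We have $|\xi|\le1/4$, so $(1-\xi-\xi^2)^{-1}\le1+\xi+4\xi^2$. Therefore $0\le\Phi\le2$ and $\mathbf E_{x\sim P}\Phi(P,x)\le1$ for every $P$.

Exponential weights with rate $\gamma$, run for $s$ steps on gains in $[0,2]$, has regret at most $\log|\mathcal X|/\gamma+\gamma s/2$ [18, Theorem 2.2]. Thus, for every $x$,

$$T^{-3}\sum_s\Phi(P^s,x)\le1+\frac{\log|\mathcal X|}{T^2}+\frac1{2T}\le1+\frac1T.$$

Given $\mathcal F_{t-1}$, the variables $P_t$ and $J_t$ are independent. So Lemma 1 applies with $N=O(T^3)$. Using $-\log(1-u)\ge u$ and $\lambda_f^2V_fT\le\iota$, it gives $\sum_t\mathbf E_t[\xi+\xi^2]\lesssim\iota$ for both signs. Hence

$$\Big|\sum_tc_t\mathbf E_t\tilde f(P_t,J_t)\Big|\lesssim\sqrt{V_fT\iota}+D_f\iota,\qquad\sum_tc_t^2\mathbf E_t\tilde f(P_t,J_t)^2\lesssim V_fT+D_f^2\iota.\tag{5}$$

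Since $\zeta_t$ is linear between grid points, its value at an observation is the conditional mean of $\zeta_t(J_t)$. Jensen's inequality gives $z_t\le2L^2+2\mathbf E_t\tilde f^2$ for the test $f=\zeta_P$. With $c\equiv1$, (5) proves (3).

*Step 2: an upper bound on $F(\bar w)$.* For $Y$ in $[0,1]$, the variational formula for CVaR [23] reads

$$\Psi_Y(\theta):=\int_\theta^1Q_Y-(1-\theta)\mathbf EY=\min_q\mathbf E\pi_\theta(Y-q),$$

with the minimum at $q=Q_Y(\theta)$. The function $\Psi_Y$ is 1-Lipschitz and vanishes at $0$ and $1$. Integration by parts gives

$$\int\sigma Q_Y=\mathbf EY\int\sigma+\int_{(0,1)}\Psi_Y\,d\sigma.\tag{6}$$

Let $\bar Y=\langle\bar w,X\rangle$. For $\theta\in\mathcal X$, convexity of $\pi_\theta$, unbiased rounding and (5) give

$$S\Psi_{\bar Y}(\theta)\le\sum_tc_t\mathbf E_t\pi_\theta(J_t-Q_{P_t}(\theta))\le\sum_tc_t\Psi_{P_t}(\theta)+O\big(\sqrt{\theta(1-\theta)T\iota}+\iota\big).$$

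The inequality between the outer terms extends to all $\theta\in[0,1]$, because the grid has spacing $T^{-2}$. By the test $f=x$, the quantity $S\,\mathbf E_X\bar Y$ is within $O(\sqrt{T\iota}+\iota)$ of $\sum_tc_t\mathbf E_{P_t}x$.

Every $\sigma\in\mathcal S$ satisfies $|\int\sigma|\le L$, $\int d\sigma\le2M$ and

$$\int\sqrt{\theta(1-\theta)}\,d\sigma(\theta)\le\int_0^1\frac{|\sigma(\theta)|\,d\theta}{2\sqrt{\theta(1-\theta)}}\lesssim L\sqrt\ell+\frac MT.$$

The last step uses Cauchy–Schwarz on $[T^{-2},1-T^{-2}]$ and $|\sigma|\le M$ elsewhere. By (6), $S\int\sigma Q_{\bar Y}\le\sum_tc_t\int\sigma Q_{P_t}+O(\mathcal E)$, uniformly over $\mathcal S$. Subtract $S\beta(\sigma)$ and take the supremum to obtain

$$SF(\bar w)\le\sum_tc_t\rho(P_t)+O(\mathcal E).$$

Write $\sigma_t=\sigma_{P_t}$ and $\beta_t=\beta(\sigma_t)$. By construction, $\rho(P_t)\le\mathbf E_{P_t}[x\zeta_t(x)]-\beta_t+M/T$. Also, $\mathbf E_t[J_t\zeta_t(J_t)]$ is within $M/T^2$ of $\mathbf E_X[Y_t\zeta_t(Y_t)]$. The test $x\zeta_P(x)$ therefore gives

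$$SF(\bar w)\le\sum_tc_t\big(\mathbf E_X[\zeta_t(Y_t)Y_t]-\beta_t\big)+O(\mathcal E).\tag{7}$$

*Step 3: a lower bound on $F(w^*)$.* Let $Y^*=\langle w^*,X\rangle$. Fix $y\in[0,1]$, put $\theta=\mathbb P[Y^*\le y]$, and let $\theta'$ be a nearest grid point. With $s_t=\sigma_t(\theta')$, Jensen's inequality gives

$$\mathbf E_X[\zeta_t(Y_t)\mathbf 1\{Y^*>y\}]\le(1-\theta)s_t+\mathbf E_t(\zeta_t(J_t)-s_t)^+,$$

$$\mathbf E_{P_t}(\zeta_t-s_t)^+\le\int(\sigma_t-s_t)^+=\int_{\theta'}^1\sigma_t-(1-\theta')s_t.$$

The test $(\zeta_P-\sigma_P(\theta'))^+$ links these two inequalities, and $|\theta-\theta'|\le T^{-2}$. Hence

$$\sum_tc_t\mathbf E_X[\zeta_t(Y_t)\mathbf 1\{Y^*>y\}]\le\sum_tc_t\int_\theta^1\sigma_t+O(\mathcal E).$$

Integrate over $y\in[0,1]$. On the right, $\int_\theta^1\sigma_t$ becomes $\int\sigma_tQ_{Y^*}$, which is at most $F(w^*)+\beta_t$. Thus

$$\sum_tc_t\big(\mathbf E_X[\zeta_t(Y_t)Y^*]-\beta_t\big)\le SF(w^*)+O(\mathcal E).$$

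Together with (7), this gives $S\operatorname{Reg}(\bar w)\le-\sum_tc_t\langle g_t,w^*\rangle+O(\mathcal E)$, which implies (4). □

### C. Probability of Error

**Theorem 3.** *For every $(L,M)$-regular $\rho$ and every law of $X$, Algorithm 1 uses at most $T$ pulls. With probability at least $1-\delta$,*

$$\operatorname{Reg}(\hat w)\le C\ell^4\Big(L\sqrt{\frac\iota T}+\frac{M\sqrt K\,\iota}T\Big)\|\hat w\|_{2/3}.\tag{8}$$

*Consequently, for every gap vector and every $\varepsilon>0$, we have $\mathbb P[\operatorname{Reg}(\hat w)>\varepsilon]\le\delta$ whenever*

$$T\ge C'\iota\Big(\ell^8L^2\mathbf H(\varepsilon)+\ell^4M\sqrt{K\mathbf H(\varepsilon)}\Big),\tag{9}$$

*where $C'$ is an absolute constant.*

*Proof.* Always $\operatorname{Reg}\le M$. Thus (8) is trivial if $T$ is bounded or $\tau<\iota\sqrt K$. Assume neither. Then $K\le T^2$, $\eta\le2M$ and $B\le MT$.

*Step 1: the algorithm is well defined.* We have $\sum_iW_{t,i}=A_t$. If round $t$ is reached, then $A_{t-1}\le\|W_{t-1}\|_{2/3}\le T^3$. Hence $R_{t,i}\le MT^7$. The smallest rate in $\Lambda$ is therefore never switched off, and $w_t$ is defined. Since $\tau\ge\sqrt K$,

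$$\sum_iW_{t,i}^{2/3}\le T^2+K^{1/3}a_t^{2/3}\le2T^2,\tag{10}$$

so $\sum_iq_{t,i}\le1$. The last round $m$ satisfies $m-1\le3\ell/\log(1+1/\tau)\le3T/8$. Each round uses at most two pulls, so the budget is respected. At termination,

$$A_m\|\hat w\|_{2/3}>T^3,\qquad A_m\ge T^2.\tag{11}$$

*Step 2: the total bonus.* We have $b_{t,i}\le2BT\,W_{t,i}^{-1/3}$ and $a_tw_{t,i}=W_{t,i}-W_{t-1,i}$. Comparison with $\int u^{-1/3}du$, followed by (10) and (11), gives

$$\sum_{t\le m}a_t\langle b_t,w_t\rangle\le3BT\sum_iW_{m,i}^{2/3}\le6BA_m\|\hat w\|_{2/3}.\tag{12}$$

*Step 3: comparison with one arm.* The probabilities $q_{t,i}$ are nondecreasing in $t$, and $0\le b_{t,i}\le B\sqrt{2K}$. By Theorem 1,

$$|x_{t,i}|\le R_{t,i},\qquad|\mathbf E_t\hat g_{t,i}-g_{t,i}|\le M/T^2,\qquad\mathbf E_t\hat g_{t,i}^2\le\Gamma^2z_t/q_{t,i}.$$

Since $\langle g_t,w_t\rangle=0$, we get $\sum_iw_{t,i}\mathbf E_tx_{t,i}\le a_tM/T^2$. By the choice of $w_t$, the conditional expected increase of $\sum_{i,\lambda}U_t(i,\lambda)$ is

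$$\Big(\sum_{i,\lambda}\lambda_{t,i}U_{t-1}(i,\lambda)\Big)\sum_iw_{t,i}\mathbf E_tx_{t,i}\le T^{-2}\sum_{i,\lambda}U_{t-1}(i,\lambda),$$

where we used $\lambda_{t,i}a_tM\le1$. So Lemma 1 applies to $U$, with $\log N=O(\ell)$. We work on its event and that of Theorem 2. Together they have probability at least $1-\delta$.

Fix $i$, and take any $\lambda\in\Lambda$ with $\lambda\max_{t\le m}R_{t,i}\le1/8$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, Lemma 1 gives

$$\sum_{t\le m}\big(\mathbf E_tx_{t,i}-2\lambda\mathbf E_tx_{t,i}^2\big)\le O(\iota/\lambda).\tag{13}$$

Moreover,

$$\mathbf E_tx_{t,i}^2\le2R_{t,i}a_t(b_{t,i}+\langle b_t,w_t\rangle)+2\Gamma^2z_ta_t^2/q_{t,i}.$$

Substituting into (13),

$$\sum_ta_t(-g_{t,i})\le\frac32\sum_ta_t\langle b_t,w_t\rangle-\frac12\sum_ta_tb_{t,i}+\frac{A_mM}{T^2}+O\Big(\frac\iota\lambda\Big)+4\lambda\Gamma^2\sum_t\frac{z_ta_t^2}{q_{t,i}}.\tag{14}$$

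*Step 4: the bonus of an arm pays for its noise.* Let $\bar h=\max_{0\le t\le m}A_t/\sqrt{q_{t,i}}$, attained at $t^*$. Since $q_{t,i}$ is nondecreasing,

$$\sum_{t\le m}a_tb_{t,i}\ge\frac{B(A_{t^*}-1)}{\sqrt{q_{t^*,i}}}\ge B(\bar h-\sqrt{2K}),\qquad\frac{a_t}{\sqrt{q_{t,i}}}\le\frac{a_t}{\sqrt{q_{t-1,i}}}\le\frac{\bar h}\tau.\tag{15}$$

Put

$$\Theta=\Gamma\bar hT\eta/\tau+A_mB=16\Gamma\ell\eta\bar h+A_mB.$$

From $M\sqrt K\le T\eta/\iota$ and $\sqrt K/\tau\le1/\iota$, we obtain

$$R_{t,i}\le\sqrt{2K}\,(\Gamma M\bar h+A_mB)/\tau\le\sqrt2\,\Theta/\iota.$$

Since $M/T\le\Theta/\iota\le MT^7$, some $\lambda\in\Lambda$ satisfies $\iota/(24\Theta)<\lambda\le\iota/(12\Theta)$. This rate is allowed in (14). It may depend on the data, because Lemma 1 holds for all rates at once.

By (3), $\sum_tz_t\lesssim(T\eta)^2/\iota$. With (15), the last two terms of (14) are therefore at most $C_1\Theta$, for an absolute constant $C_1\ge1$ that does not depend on $C_0$. Choose $C_0=32C_1$. Then the term $-B\bar h/2$ from (15) cancels $16C_1\Gamma\ell\eta\bar h$. Using (12), $\sqrt{2K}\le A_m$ and $M/T^2\le B$, we conclude that

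$$\max_i\sum_{t\le m}a_t(-g_{t,i})\lesssim BA_m\|\hat w\|_{2/3}.$$

*Step 5: conclusion.* Apply (4) with $c_t=a_t/a_m$ for $t\le m$. Then $S=(A_m-1)/a_m\ge\tau/2$ and $\bar w=(W_m-W_0)/(A_m-1)$. We have $\mathcal E/\tau\lesssim B$ and $|F(\hat w)-F(\bar w)|\le M/A_m\le B$. Thus $\operatorname{Reg}(\hat w)\lesssim B\|\hat w\|_{2/3}$, which is (8).

Finally, Hölder's inequality gives

$$\|\hat w\|_{2/3}\le\sqrt{\mathbf H(\varepsilon)}\sum_i\hat w_i(\Delta_i+\varepsilon)\le\sqrt{\mathbf H(\varepsilon)}\,(\operatorname{Reg}(\hat w)+\varepsilon).$$

Under (9), inequality (8) then yields $\operatorname{Reg}(\hat w)\le(\operatorname{Reg}(\hat w)+\varepsilon)/2$. □

### D. Optimality

Let $\mathbf R_{\rm port}$ be the minimax value of $\mathbf E\operatorname{Reg}(\hat w)$ over all laws of $X$. Let $\mathbf R_{\rm arm}$ be the corresponding value when the learner pulls single arms, returns a single arm, and is compared only with the best single arm.

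A risk measure on bounded variables of an atomless standard probability space is *coherent* if it is monotone, translation equivariant, positively homogeneous and convex.

**Theorem 4.** *Let $T\ge K$.*

*(a) Let $\rho$ be any law-invariant coherent risk measure, not necessarily regular. Put $\varphi(p)=\rho(\mathrm{Bernoulli}(p))$ and*

$$\mathbf r=\sup_{K/T\le p\le1}\varphi(p)\sqrt{\frac K{pT}}.$$

*Then $\mathbf r\lesssim\mathbf R_{\rm port}\lesssim\ell^5\mathbf r$ and $\mathbf r\lesssim\mathbf R_{\rm arm}$. In particular, $\mathbf R_{\rm port}\lesssim\ell^5\mathbf R_{\rm arm}$.*

*(b) The same conclusions hold for mean-variance with $\mathbf r=(1+\kappa)\sqrt{K/T}$.*

*(c) Let $\rho$ be CVaR at level $\alpha$, let $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1/8$, and put $\varepsilon=\Delta_2/3$. There are $K$ instances with the following properties. The first has gap vector $\Delta$, and all have gap vectors of hardness at most $\mathbf H(\varepsilon)$. Any algorithm with probability of error at most $1/4$ on each of them needs $T\gtrsim\mathbf H(\varepsilon)/\alpha$.*

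*Proof. Upper bounds.* For (b), apply (8) with $\delta=1/T$ and $\|\hat w\|_{2/3}\le\sqrt K$.

For (a), Kusuoka's theorem [24], [25] states that, for $Y$ in $[0,1]$,

$$\rho(Y)=\sup_\psi\int_0^1\psi(\mathbb P[Y>y])\,dy.$$

The supremum is over a family of continuous, concave, nondecreasing functions with $\psi(0)=0$ and $\psi(1)=1$. In particular, $\varphi=\sup\psi$.

Put $p_0=K/T$ and replace each $\psi$ by its chord on $[0,p_0]$. This changes $\rho$ by at most $\varphi(p_0)\le\mathbf r$. The new measure has the form (1) with $\sigma(u)=\psi'(1-u)$ and $\beta=0$. Concavity gives, with $\bar p=\max(p,p_0)$,

$$\psi'(p)\le\varphi(\bar p)/\bar p\le\mathbf r/\sqrt{p_0\bar p}.$$

The new measure is thus regular, with $M=\mathbf r/p_0$ and $L^2=\mathbf r^2(1+\log(1/p_0))/p_0$. Apply (8) to it with $\delta=1/T$. The expected excess risk under $\rho$ is $O(\ell^5\mathbf r+1/T)$, and $\mathbf r\ge1/T$.

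*A family of hard instances.* Let $\chi$ be Bernoulli$(p)$. Independently, let $V$ have density $f(v)=4\sin^2(2\pi v)$ on $[1/2,1]$. For $s\in[0,1/4]^K$, set $X_i=\chi(V-s_i)$. A pull of $w$ returns $\chi(V-\langle s,w\rangle)$.

Let $N_i$ be the total weight placed on arm $i$ over all pulls. Suppose that $s$ and $s'$ differ only in coordinate $i$, by $\gamma$. We claim that every event $\mathcal A$ of the run on which $N_i\le\nu$ satisfies

$$|\mathbb P_s[\mathcal A]-\mathbb P_{s'}[\mathcal A]|\le2\pi\gamma\sqrt{p\nu}.\tag{16}$$

Stop the learner before any pull that would make $N_i$ exceed $\nu$. This does not affect $\mathcal A$. Since $\int((\sqrt f)')^2=4\pi^2$, a pull of $w$ has Hellinger affinity at least $1-2\pi^2p\gamma^2w_i^2$ between the two instances. Along every stopped path, the product of these affinities is therefore at least $1-2\pi^2p\gamma^2\nu$.

The square root of the likelihood ratio, divided by this product, is a mean-one martingale. Hence the two stopped runs also have affinity at least $1-2\pi^2p\gamma^2\nu$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, which proves (16).

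*Lower bounds in (a) and (b).* Under $s=0$, some arm $i$ has $\mathbf E[\hat w_i+N_i/(10T)]\le1.1/K$. By Markov's inequality, the event $\{\hat w_i\le3/4,\ N_i\le200T/K\}$ has probability at least $1/5$. Take $s'=\gamma e_i$ with $\gamma=10^{-3}\sqrt{K/(pT)}$. By (16), $\mathbb P_{s'}[\hat w_i\le3/4]\ge1/10$.

In (a), take any $p\in[K/T,1]$. If $w_i\le3/4$, then $V-\gamma\le(1-\gamma/4)(V-\gamma w_i)$. Monotonicity and homogeneity give

$$F(w)-F(e_i)\ge\gamma F(w)/4\ge\gamma\varphi(p)/16.$$

In (b), take $p=1/2$. With $\mu=3/4-\gamma w_i$, we have $F(w)=\frac12\operatorname{Var}V+\mu^2/4+\kappa\mu/2$. So $F(w)-F(e_i)\gtrsim(1+\kappa)\gamma$ when $w_i\le3/4$.

In both cases the comparator is a single arm, so the bounds also hold for $\mathbf R_{\rm arm}$.

*Part (c).* Take $p=\alpha$, so that $F(w)=3/4-\langle s,w\rangle$. The first instance has $s_j=1/8-\Delta_j$. Instance $i\ge2$ raises $s_i$ to $1/8+\Delta_i$. Its gaps are $0$ for arm $i$, $\Delta_i$ for arm $1$, and $\Delta_i+\Delta_j$ for each other arm $j$. Its hardness is therefore no larger.

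Success requires $\hat w_1\ge2/3$ on the first instance and $\hat w_1\le1/3$ on the others. Put $H'=\sum_{i\ge2}\Delta_i^{-2}\ge\mathbf H(\varepsilon)/10$. On the first instance, some $i\ge2$ has $\mathbf EN_i\le T/(H'\Delta_i^2)$. The event

$$\{\hat w_1\ge2/3,\ N_i\le4T/(H'\Delta_i^2)\}$$

has probability at least $1/2$ there, and at most $1/4$ on instance $i$. By (16), $1/4\le8\pi\sqrt{\alpha T/H'}$. □

## VI. Applications

### A. Mean-Variance and CVaR

For mean-variance with $\varepsilon\le M$, every gap is at most $M$, so $K\le4M^2\mathbf H(\varepsilon)$. For CVaR with $\varepsilon\le1$, every gap is at most $1$, so $K\le4\mathbf H(\varepsilon)$. In both cases, the first term of (9) dominates up to a constant. Table I lists the resulting guarantees.

TABLE I. Best portfolio identification, up to powers of $\log T$.

| Risk measure | Sufficient budget | Minimax excess risk |
|---|---|---|
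| Mean-variance | $(1+\kappa)^2\mathbf H(\varepsilon)\log(2/\delta)$ | $(1+\kappa)\sqrt{K/T}$ |
| CVaR at level $\alpha$ | $\alpha^{-1}\mathbf H(\varepsilon)\log(2/\delta)$ | $\min\{1,\sqrt{K/(\alpha T)}\}$ |

At fixed accuracy and large $K$, these budgets are far smaller than the number of entries of the covariance matrix.

### B. Factor Models and Constrained Portfolios

**Theorem 5.** *Suppose that $X_i=\langle u_i,\Xi\rangle$ for known $u_i\in\mathbb R^d$ and a random vector $\Xi$. Put $\iota'=\log(KT/\delta)$. For every $(L,M)$-regular $\rho$, some algorithm with $T$ pulls achieves, with probability at least $1-\delta$,*

$$\operatorname{Reg}(\hat w)\lesssim\ell^3\Big(L\sqrt{\frac{d\iota'}T}+\frac{Md\iota'}T\Big).$$

*Proof.* We follow the linear bandit scheme of [26]. As before, we may assume that $T$ is large. Run the forecaster for $\lfloor T/2\rfloor$ rounds on

$$w_{t,i}\propto\prod_{s<t}(1-\lambda\hat g_{s,i}),\qquad\frac1\lambda=2\Gamma\big(dM+L\sqrt{dT/\iota'}\big),$$

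and return the average portfolio.

In round $t$, let $y_i=u_i-\sum_jw_{t,j}u_j$. By the Kiefer–Wolfowitz theorem [27], there is a distribution $q$ such that $\Sigma=\sum_iq_iy_iy_i^\top$ has every $y_i$ in its range and $\max_iy_i^\top\Sigma^\dagger y_i\le d$. Draw $I\sim q$, call $G=\mathrm{Probe}(w_t,I,\zeta_t)$, and set $\hat g_{t,i}=G\,y_i^\top\Sigma^\dagger y_I$.

Since $g_{t,i}$ is linear in $y_i$, Theorem 1 gives

$$|\hat g_{t,i}|\le d\Gamma M,\qquad\mathbf E_t\hat g_{t,i}^2\le d\Gamma^2z_t,\qquad|\mathbf E_t\hat g_{t,i}-g_{t,i}|\le\sqrt d\,M/T^2.$$

Also $\langle\hat g_t,w_t\rangle=0$, so the sum of the $K$ products is constant. Lemma 1 gives, as in (13),

$$\max_i\sum_t(-g_{t,i})\lesssim\frac{\iota'}\lambda+\lambda d\Gamma^2\sum_tz_t+\frac{\sqrt d\,M}T.$$

Now apply (3), and (4) with $c\equiv1$. □

This also covers any compact convex action set $\mathcal D\subset\mathbb R^d$ on which $\langle u,\Xi\rangle\in[0,1]$. Take as arms a $1/T$-net of $\mathcal D$ in the norm with unit ball $\mathcal D-\mathcal D$. It has at most $(3T)^d$ points, and using it changes the optimal risk by at most $M/T$. The excess risk is then $\tilde O(Ld/\sqrt T+Md^2/T)$. The leading term has the same dependence on $d$ and $T$ as for risk-neutral linear bandits [26].

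## VII. Conclusion

For mean-variance and all law-invariant coherent risk measures, the best portfolio is no harder to identify in the worst case than the best arm, up to logarithmic factors. The sum of inverse squared gaps remains a sufficient budget once gaps are read as excess marginal risks.

The analysis assumes bounded losses that are independent over time, and the algorithm takes the confidence level as an input. We have not optimized the logarithmic factors, and we do not know whether any of them is necessary.
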